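# Recovering the Correlated Weight Prior of an Infinitely Wide ReLU Convolutional Network from One Draw

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatially correlated weight priors turn architectural choices in infinitely wide convolutional neural networks (CNNs) into continuous hyperparameters. It is unclear whether these can be learned, since a data set shows only one function and none of the hidden layers. We prove that one function is enough. We consider bias-free ReLU CNNs on colour images, with unpadded filters of at least two positions. The first weight covariance is non-singular, and the others need only a positive diagonal, which allows mean-pooling. A single draw from the limiting Gaussian process, seen near any non-zero constant image, determines the depth, filter sizes, strides, and every weight covariance up to rescaling. Suppose we observe such a draw with Gaussian noise, at $n$ bounded i.i.d. inputs whose density is bounded below near such an image. Then maximising the marginal likelihood over a compact family containing the truth recovers the architecture, and estimates all covariances at rate $n^{-r/(2r+6)}\log^2 n$, where $r+1$ is the dimension of a first-layer patch. The exponent depends on neither depth nor image size, equals $13/29$ for $3\times3$ RGB patches, and is optimal for one hidden layer.

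## 1 Introduction

A CNN with Gaussian weights becomes a Gaussian process (GP) as its number of channels grows (Garriga-Alonso et al., 2019; Novak et al., 2019). Garriga-Alonso and van der Wilk (2021) extended this limit to weights that are correlated within each filter. Independent weights and mean-pooling then become two ends of a continuous family of priors. They proposed optimising over this family in place of a discrete architecture search. They also observed that the best correlation lengthscale appeared to converge as the data set grew, and speculated that it is a property of the data.

There are reasons for doubt. More data on a bounded domain only reveal more of the same function, and even the lengthscale of a planar Matérn process cannot be learned in this way (Zhang, 2004). Depth may also leave little trace: fully connected ReLU kernels have essentially the same eigenvalue decay at every depth (Bietti and Bach, 2021). We therefore ask:

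**1)** Does one function determine the architecture and weight correlations of the infinite network that generated it?

**2)** Does the marginal likelihood find them from noisy data, and how fast?

For the ReLU networks of Definition 1, on input domains that contain a neighbourhood of a non-zero constant image, we answer both questions. Different networks give mutually singular GPs (Theorem 2). When the data come from a network in the family being searched, the global maximiser of the marginal likelihood recovers every layer (Theorem 3). The exponent of the rate is set by the first-layer patch alone, although the constants depend on the whole network. Both results extend to zero-padded networks with Matérn-correlated readouts, provided that their receptive fields fit inside the image with a small margin (Corollary 5).

The reason is that every receptive field leaves a ridge in the power spectrum of the function. Each ridge contains many weakly dependent Fourier coefficients, and these play the role of repeated draws.

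## 2 Learning Correlations in Single Hidden Layer Networks

We first describe the mechanism informally. For $\phi(t)=\sqrt2\max(t,0)$ and standard Gaussians $Z,Z'$ with correlation $\rho$, Cho and Saul (2009) give

$$
\mathbb E\,\phi(Z)\phi(Z')=\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.
$$

This function is analytic on $(-1,1)$. Integrating $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$ twice gives

$$
\kappa(1-w)=1-w+w^{3/2}\eta(w),\qquad \eta(0)=\frac{2\sqrt2}{3\pi},
\tag{1}
$$

with $\eta$ holomorphic near zero. The kernel thus has a cubic singularity wherever two patches become parallel.

With one hidden layer, the function is a sum of terms that each depend on one patch. If a patch has dimension $r+1$, its direction has $r$ degrees of freedom. The singularity produces a spectrum that decays as $|\xi|^{-r-3}$ along an $r$-dimensional subspace of frequencies, which we call a *ridge*. The anisotropy of the ridge reveals the first-layer covariance. Comparing two ridges reveals the readout covariance $\Sigma^{(2)}$.

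**Independence.** If $\Sigma^{(2)}$ is diagonal, the coefficients on different ridges are asymptotically uncorrelated.

**Mean-pooling.** If $\Sigma^{(2)}$ is constant, every position applies the same function to its patch. The ridges are copies of each other.

**Spatially correlated weights.** In between, matching coefficients on the ridges of positions $q,q'$ have asymptotically the same correlation as the readout weights at $q,q'$.

With $n$ noisy observations, a coefficient is measured with variance of order $1/n$. A ridge is therefore visible up to frequency $n^{1/(r+3)}$, which gives about $n^{r/(r+3)}$ useful coefficients. Averaging over them suggests an error of $n^{-r/(2r+6)}$.

## 3 Learning Correlations in Deep Networks

### 3.1 Networks and Their Kernels

An image is $X\in\mathbb R^{C\times\Omega}$, where $\Omega$ is a box of size $F^{(0)}\in\mathbb N^D$. Hidden layer $\ell\in\{1,\dots,L\}$ has filter size $P^{(\ell)}$, stride $s^{(\ell)}$, output size $F^{(\ell)}$, and within-filter weight covariance $\Sigma^{(\ell)}$. A final layer with covariance $\Sigma^{(L+1)}$ reads all positions of layer $L$. Positions are counted from zero, and operations on tuples are componentwise.

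The infinite-channel limit is a centred GP, whose kernel is given by the recursion of Garriga-Alonso and van der Wilk (2021). Start from $V^{(0)}_{jj'}(X,X')=X_j\cdot X'_{j'}$. Writing $s=s^{(\ell)}$,

$$
\begin{aligned}
K^{(\ell)}_{qq'}&=\sum_{p,p'}\Sigma^{(\ell)}_{pp'}V^{(\ell-1)}_{sq+p,\,sq'+p'},\\
V^{(\ell)}_{qq'}&=\sqrt{k_q(X)k_{q'}(X')}\;\kappa\big(\rho^{(\ell)}_{qq'}\big),\\
K_\theta&=\sum_{q,q'}\Sigma^{(L+1)}_{qq'}V^{(L)}_{qq'}.
\end{aligned}
\tag{2}
$$

Here $k_q(X)=K^{(\ell)}_{qq}(X,X)$ and $\rho^{(\ell)}_{qq'}=K^{(\ell)}_{qq'}/\sqrt{k_q(X)k_{q'}(X')}$, with $V=0$ if a variance vanishes. The parameter $\theta$ collects the architecture $(L,P,s)$ and all covariances.

**Definition 1.** A network is *admissible* if:

1. $C\ge2$, $L\geq1$, and every hidden filter has at least two positions.
2. $s^{(\ell)}\le P^{(\ell)}$ and $F^{(\ell-1)}=s^{(\ell)}(F^{(\ell)}-1)+P^{(\ell)}$, so nothing is padded or skipped. Along an axis with one output position, the stride is set to 1.
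3. $\Sigma^{(1)}$ is positive definite, and the other covariances are positive semi-definite with positive diagonal.
4. $\operatorname{tr}\Sigma^{(\ell)}=1$ for $\ell\le L$.

The last condition loses nothing, because the ReLU lets all scale factors move to the readout. Pooling is allowed after the first layer. For example, $2\times2$ mean-pooling followed by a $3\times3$ convolution is a $6\times6$ filter with stride 2 and a singular covariance.

For a given image size there are finitely many architectures. We regard the set of networks as their disjoint union, with the Euclidean distance within each architecture.

### 3.2 One Draw Determines the Network

Throughout, $U$ is an open set of images that contains a non-zero constant image, that is, one whose pixels all have the same colour. Examples are the whole cube $(0,1)^{C\times\Omega}$, and an arbitrarily small ball around mid-grey.

**Theorem 2.** If $\theta\ne\theta'$ are admissible, then $\mathcal{GP}(0,K_\theta)$ and $\mathcal{GP}(0,K_{\theta'})$ are mutually singular as laws on continuous functions on $U$.

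In particular, no two admissible networks share a kernel. The theorem has no exceptional set of parameters. It includes independent weights, repeated layers and exact mean-pooling.

### 3.3 The Marginal Likelihood Finds It

Let $\Theta$ be a compact set of admissible networks, which may have different architectures. Fix $0<\sigma_-\le\sigma_+$, and let $\theta_0\in\Theta$ and $\sigma_0\in[\sigma_-,\sigma_+]$. The data are

$$
f\sim\mathcal{GP}(0,K_{\theta_0}),\qquad y_i=f(X_i)+\sigma_0\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1).
$$

The inputs are i.i.d., with bounded support and a density that is bounded below on $U$. The function, inputs and noise variables are all independent.

**Theorem 3.** Let $(\hat\theta_n,\hat\sigma_n)$ maximise the marginal likelihood

$$
\mathcal N\big(y;\,0,\,[K_\theta(X_i,X_{i'})]_{i,i'\le n}+\sigma^2I\big)
$$

over $\Theta\times[\sigma_-,\sigma_+]$. Almost surely, $\hat\theta_n$ has the architecture of $\theta_0$ for all large $n$, and

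$$
|\hat\theta_n-\theta_0|=O\big(n^{-r/(2r+6)}\log^2n\big),\qquad r=C|P^{(1)}|-1,
$$

where $|P^{(1)}|$ is the number of positions in the first filter of $\theta_0$.

For $3\times3$ RGB patches, $r=26$ and the exponent is $13/29\approx0.448$. No larger exponent holds uniformly over admissible networks.

**Proposition 4.** Let $\theta$ be admissible with $L=1$, and obtain $\theta_\delta$ by multiplying its readout covariance by $1+\delta$, where $\delta>0$. For a fixed noise level and any $n$ inputs in a fixed bounded set, the Kullback–Leibler divergence of the law of $y$ under $\theta_\delta$ from its law under $\theta$ is $O(\delta^2n^{r/(r+3)})$. Hence no estimator has error $o(n^{-r/(2r+6)})$ in probability, uniformly near $\theta$.

### 3.4 Reading the Layers from the Spectrum

In a deep network the singularities are nested inside one another, and the receptive fields overlap. Proposition 11 shows that the ridges nevertheless separate. Take a set $R$ of pixels and put $r_R=C|R|-1$. In suitable coordinates, the local power spectrum at a generic frequency $T\xi$ that involves only these pixels is, to leading order,

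$$
T^{-r_R-3}\times
\begin{cases}
\beta\,(\xi^\top M^{-1}\xi)^{-(r_R+3)/2}&\text{if $R$ is a receptive field},\\
0&\text{otherwise}.
\end{cases}
$$

Here $\beta>0$, and $M$ measures how fast the corresponding pre-activation turns when the image changes.

The ridges that are present give the architecture. The matrices $M$ give the hidden covariances, one layer at a time from the bottom. Correlations between the ridges of the top layer give the readout. Appendices A to C contain the proofs.

## 4 Zero Padding and Matérn Correlations

The CNNGP-14 experiment of Garriga-Alonso and van der Wilk (2021) keeps the spatial size fixed. Its readout covariance has the Matérn form

$$
\Sigma^{(L+1)}_{qq'}=\alpha\Big(1+\frac{\sqrt3|q-q'|}{\lambda}\Big)\exp\Big(-\frac{\sqrt3|q-q'|}{\lambda}\Big).
\tag{3}
$$

**Corollary 5.** Replace condition 2 of Definition 1 by the following. All strides are 1, filters are centred with odd sides, and zero padding keeps every layer the size of the image. Along each axis, the untruncated top receptive field is at least three pixels shorter than the image. The readout is (3), with $\alpha,\lambda>0$. Then Theorems 2 and 3 hold within this family, with parameters $(\Sigma^{(1)},\dots,\Sigma^{(L)},\alpha,\lambda)$.

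Fourteen layers of $3\times3$ filters have a receptive field of side 29, so the corollary covers such a network on $32\times32$ images. When the model is correct, the fitted lengthscale converges, even if the depth and all hidden correlations are learned along with it.

## 5 Related Work

Estimating a covariance from one realisation is the subject of fixed-domain asymptotics (Stein, 1999). The variance and lengthscale of a Matérn field cannot be separated in dimension at most three (Zhang, 2004), but can be in dimension at least five (Anderes, 2010). The idea of reading parameters from fine-scale fluctuations comes from this literature (Istas and Lang, 1997; Anderes and Chatterjee, 2009). Our kernels are non-stationary, and singular along many intersecting subspaces.

The spectra of ReLU kernels were studied by Bach (2017) and Bietti and Bach (2021). Xiao (2022) and Cagnetta et al. (2023) showed that the eigenspaces of deep convolutional kernels are organised by receptive fields. The latter work, which treats independent weights and non-overlapping patches, is the closest precedent for Proposition 11. We allow overlap and correlation, and obtain the leading coefficient, its dependence on the parameters, and the decay of correlations between frequencies. The inverse problem needs all three.

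For finite networks, Fefferman (1994) and Rolnick and Kording (2020) recover weights from the function. In an infinite limit the object to recover is the prior. Araújo and Gonçalves (2026) study identifiability for kernels from shallow networks.

The marginal likelihood has been used to learn invariances (van der Wilk et al., 2018). A data-dependent spatial covariance also appears in approximate theories of finite Bayesian CNNs (Aiudi et al., 2023; Baglioni et al., 2026). Our passage from tests to likelihoods follows Le Cam (1973), and sample splitting for quadratic functionals goes back to Bickel and Ritov (1988).

## 6 Conclusion

For the ReLU networks and input domains considered here, the results have three consequences.

1. The infinite limit retains the whole specification of the network, up to rescaling, and this is visible in a single draw.
2. When the model is correct, the marginal likelihood consistently selects the depth, filter sizes, strides and amount of correlation in every layer.
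3. The exponent of its convergence rate does not deteriorate with depth or image size.

The results are asymptotic, and we do not bound how the constants grow with the network. They concern the global maximiser under a correct model, so they do not settle the behaviour of gradient ascent, or of cross-validation on CIFAR-10. Greyscale inputs, $1\times1$ filters, and padded networks whose receptive fields outgrow the image also remain open.

## A Receptive Fields and Features

### A.1 Definitions

**Receptive fields.** A *unit* $a=(\ell,q)$ is a position in a hidden layer. It sees the box $R_a=S_\ell q+[0,G_\ell)$, where

$$
S_0=G_0=1,\qquad S_\ell=s^{(\ell)}S_{\ell-1},\qquad G_\ell=G_{\ell-1}+(P^{(\ell)}-1)S_{\ell-1}.
$$

There are no gaps, since $S_\ell\le G_\ell$. The boxes grow strictly with $\ell$, so distinct units have distinct boxes. The family of boxes determines the architecture: their sizes give $L$ and $G_\ell$, their spacings give the strides, and the recursion gives the filter sizes.

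**Features.** Let $\tau_p\neq0$ be the columns of $(\Sigma^{(\ell)})^{1/2}$. Starting from $A^{(0)}_j=X_j$, define

$$
Z^{(\ell)}_q=\sum_p\tau_p\otimes A^{(\ell-1)}_{sq+p},\qquad A^{(\ell)}_q=\phi(Z^{(\ell)}_q).
\tag{4}
$$

To apply $\phi$, we identify the Hilbert space containing $Z^{(\ell)}_q$ isometrically with a space of centred Gaussian variables, and regard the result as an element of $L^2$. The inner products of these features are the kernels (2).

The spaces depend only on the architecture. Since $\phi$ is Lipschitz, the features are Lipschitz in $X$, so $f$ has a continuous version. Since the matrix square root is $\frac12$-Hölder, so is $\theta\mapsto K_\theta$, uniformly on bounded sets.

**Shifts and twins.** A *shift* $\varpi$ of the network is the cyclic shift of $\Omega$ by $S_L(q'-q)$, for two top positions $q,q'$. The identity is included. A shift acts on images by moving pixel $j$ to $\varpi j$.

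Units $a,b$ of one layer are *twins* if $\varpi R_a=R_b$. Along any axis that $\varpi$ moves, all receptive fields are shorter than the image, so an interval split by the wrap-around cannot become one of them. Hence $\varpi$ translates $R_a$ onto $R_b$, and weight sharing gives

$$
Z_b(\varpi X)=Z_a(X)\quad\text{for twins }a,b.
\tag{5}
$$

**Coordinates.** The kernel is invariant under rotations of colour space. We may thus assume that the colour of the constant image in $U$ is a positive multiple of the first basis vector. Near this image we use coordinates $x=(t_j,z_j)_{j\in\Omega}$, defined by $X_j=e^{t_j}(1,z_j)$ with $z_j\in\mathbb R^{C-1}$. For a non-empty set $R$ of pixels, let

$$
N_R=\{(t,z):\ z=0\text{ on }R,\ \ t\text{ is constant on }R\},\qquad N_a=N_{R_a}.
$$

Moving along $N_a$ only rescales $Z_a$. We have $\dim N_R^\perp=C|R|-1$, and $N_R\subseteq N_{R'}$ exactly when $R'\subseteq R$.

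Fix a base image $x^\circ$ with $z=0$ and with the $t_j$ linearly independent over $\mathbb Q$. Choose it so close to the constant image that all its pixel permutations lie in $U$.

**Backward coefficients.** For a pair of images, let $\Pi^{(\ell)}_{qq'}=\kappa'(\rho^{(\ell)}_{qq'})=\mathbb E\,\phi'(Z_q)\phi'(Z_{q'})$. Define

$$
B^{(L)}=\Sigma^{(L+1)},\qquad
B^{(\ell-1)}_{jj'}=\sum_{q,q'}\Pi^{(\ell)}_{qq'}B^{(\ell)}_{qq'}\Sigma^{(\ell)}_{j-sq,\,j'-sq'},
\tag{6}
$$

where entries outside the filter are zero. This is the chain rule for $\partial K_\theta/\partial V^{(\ell)}$, with the variances held fixed. We drop layer superscripts when indexing by units.

### A.2 Non-degeneracy

**Lemma 6.** Let $Z_1,\dots,Z_k$ be non-zero, pairwise linearly independent linear functions of a standard Gaussian vector, and let $Y_1,\dots,Y_k$ be affine functions of it. If $\sum_i\mathbf 1\{Z_i>0\}Y_i=0$ almost surely, then every $Y_i$ is zero.

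*Proof.* Choose a point of the hyperplane $\{Z_i=0\}$ that lies on none of the others. Near this point the sum agrees with one affine function on each side. Both functions vanish identically, and their difference is $Y_i$. ∎

**Lemma 7.** Let $\theta$ be admissible and let $\varpi$ be a shift.

(a) In each layer, once twins are identified, the vectors $Z_a(x^\circ)$ and $Z_b(\varpi x^\circ)$ are non-zero and pairwise linearly independent.

(b) $1-\rho_{aa}(x^\circ+\varepsilon v,x^\circ)=\frac12\varepsilon^2m_a(v)+o(\varepsilon^2)$, where $m_a$ is a positive semi-definite quadratic form with kernel $N_a$.

(c) $B_{aa}(x^\circ,x^\circ)>0$ for every unit $a$.

*Proof.* (a) Each vector sees a set of pixels of $x^\circ$, and two vectors are identified exactly when these sets agree.

In the first layer, $Z$ is an injective linear function of the patch. Suppose that two patches, listing the pixels $(j_p)$ and $(j'_p)$, are parallel. Then $t_{j_p}-t_{j'_p}$ does not depend on $p$. There are at least two values of $p$, so rational independence forces $j_p=j'_p$ for all $p$.

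If the claim holds in one layer, Lemma 6 shows that its activations are linearly independent. By (4), each vector of the next layer is then non-zero. Two of them can be parallel only if they use the same activations, and so see the same pixels.

(b) Write a dot for the derivative along $v$. Since $Z_a\ne0$, dominated convergence gives $\dot A_a=\phi'(Z_a)\dot Z_a$ in $L^2$. The expansion follows, with

$$
m_a(v)=\min_{c\in\mathbb R}\|\dot Z_a-cZ_a\|^2/\|Z_a\|^2 .
$$

Suppose that $\dot Z_a=cZ_a$ for a unit above the first layer. By (4),

$$
\sum_p\tau_p\otimes\phi'(Z_{sq+p})(\dot Z_{sq+p}-cZ_{sq+p})=0.
$$

Lemma 6 gives $\dot Z_b=cZ_b$ for every unit $b$ that $a$ reads, with the same $c$. Descending to the first layer gives $\dot X=cX$ on $R_a$, so $v\in N_a$. The converse follows from homogeneity.

(c) At $(x^\circ,x^\circ)$, Lemma 6 gives $\Pi^{(\ell)}\succeq cI$ for some $c>0$. If $B^{(\ell)}\succeq0$, the Schur product theorem gives $\Pi^{(\ell)}\circ B^{(\ell)}\succeq c\operatorname{diag}B^{(\ell)}$. By (6), $B^{(\ell-1)}\succeq0$ and

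$$
B^{(\ell-1)}_{jj}\ge c\sum_qB^{(\ell)}_{qq}\Sigma^{(\ell)}_{j-sq,\,j-sq}.
$$

Every position is read by some unit, so positivity follows by downward induction. ∎

### A.3 Recovering One Layer

Call a direction *chromatic* if it changes only the first coordinate of each $z_j$. These directions form a copy of $\mathbb R^\Omega$.

**Lemma 8.** Let $a$ be a unit of layer $\ell$. On chromatic directions, $m_a=\Gamma(\Sigma^{(\ell)})/k_a(x^\circ)$. Here $\Gamma$ is an injective linear map from symmetric matrices to quadratic forms, and its coefficients involve only the covariances below layer $\ell$.

*Proof.* For chromatic $v$, every $\dot Z_a$ is orthogonal to every $Z_b$ of the same layer. In the first layer this holds because they use different colours. Orthogonal Gaussians are independent, so it passes to the activations, and then to the next layer.

Write $\langle\dot Z_q(v),\dot Z_{q'}(v')\rangle=v^\top\Gamma^{(\ell)}_{qq'}v'$. The same independence gives

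$$
\Gamma^{(\ell)}_{qq'}=\sum_{p,p'}\Sigma^{(\ell)}_{pp'}\,\Pi^{(\ell-1)}_{sq+p,\,sq'+p'}\,\Gamma^{(\ell-1)}_{sq+p,\,sq'+p'}.
\tag{7}
$$

Here $\Pi^{(0)}=1$, and $\Gamma^{(0)}_{jj'}$ has a single non-zero entry, at $(j,j')$. All entries of $\Pi$ are positive by Lemma 7(a).

Order pairs of pixels lexicographically in $\mathbb Z^{2D}$. We claim that the last non-zero entry of $\Gamma^{(\ell)}_{qq'}$ is at $(S_\ell q,S_\ell q')+o_\ell$, for an offset $o_\ell$ independent of $q,q'$. By induction, the non-zero summands of (7) have their last entries at distinct places. The last of these cannot cancel, and it comes from the same $(p,p')$ for all $q,q'$. This proves the claim.

The matrices $\Gamma^{(\ell-1)}_{jj'}$ thus have distinct last entries, so they are linearly independent. Hence (7) with $q=q'$ is injective in $\Sigma^{(\ell)}$. Its value is a symmetric matrix, which is determined by its quadratic form. ∎

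## B The Spectrum of the Kernel

Fix an admissible $\theta^\circ$ and a shift $\varpi$. We study

$$
\mathcal K(v;\omega)=K_\theta(h+v,\varpi h),\qquad \omega=(h,\theta)\text{ near }\omega^\circ=(x^\circ,\theta^\circ).
$$

We allow $\omega$ to be complex, with $\theta$ ranging over symmetric matrices of the prescribed traces. Real admissible parameters contain an open subset of the real slice of every ball around $\omega^\circ$. A holomorphic identity that holds for them therefore holds on the ball.

### B.1 Regularity

Let $d_a(v)=\operatorname{dist}(v,N_a)$, and define

$$
\mathcal D_c=\{v\in\mathbb C^{C|\Omega|}:\ |v|<c,\ \ d_a(\operatorname{Im}v)<c\,d_a(\operatorname{Re}v)\text{ for all units }a\}.
$$

The real points of $\mathcal D_c$ are the small vectors outside all the $N_a$. If $v\in\mathcal D_c$, the segment from $\operatorname{Re}v$ to $v$ lies in $\mathcal D_c$.

Call a function of $(v,\omega)$ *tame* if the following hold on $|\omega-\omega^\circ|<c$, for some $c>0$.

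- For real $|v|<c$ it is $C^2$ in $v$. Its derivatives up to order two are jointly continuous, and holomorphic in $\omega$.
- It extends holomorphically to $v\in\mathcal D_c$, with bounded $v$-derivatives up to order three.

A tame function is uniformly close to its value at $(0,\omega^\circ)$ when $c$ is small. So a function that is holomorphic near these values, applied to tame functions, is again tame.

**Lemma 9.** $\mathcal K$ is tame. For twins $a,b$, the function $w=1-\rho_{ab}(h+v,\varpi h)$ is tame, and $\operatorname{Re}w\asymp|w|\asymp d_a(v)^2$ for small real $v$.

*Proof.* The variances $k_a(h+v)$ and $k_b(\varpi h)$ are holomorphic and non-zero near the base point. Indeed, within one image, distinct units have $|\rho|<1$ by Lemma 7(a), while $V_{aa}=K_{aa}$.

We now induct through (2). Linear steps preserve tameness. So does the nonlinear step for a pair that are not twins, since then $|\rho|<1$ at the base point. For twins, $w$ is tame by induction, and by (1) it remains to treat $w^{3/2}$.

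For real admissible $\omega$, equation (5) shows that $w$ is non-negative, invariant along $N_a$, and zero on $N_a$. So $\nabla w$ also vanishes on $N_a$. The invariance and the vanishing persist for complex $\omega$. By Lemma 7(b), the Hessian of $w$ at $(0,\omega^\circ)$ is positive definite on $N_a^\perp$. Continuity of the Hessian gives, for real $v$ and $d=d_a(v)$,

$$
\operatorname{Re}w\gtrsim d^2,\qquad |w|\lesssim d^2,\qquad|\nabla w|\lesssim d.
\tag{8}
$$

Next take $v\in\mathcal D_c$, and put $d=d_a(\operatorname{Re}v)$. Derivatives along $N_a$ vanish throughout $\mathcal D_c$, by analytic continuation from its real points. On the segment from $\operatorname{Re}v$ to $v$, only the component of $\operatorname{Im}v$ orthogonal to $N_a$ therefore matters, and its length is at most $cd$. Along the segment, $\nabla w$ changes by $O(cd)$ and $w$ by $O(cd^2)$. After shrinking $c$, (8) holds on $\mathcal D_c$.

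The principal branch of $w^{3/2}$ is thus holomorphic there. By (8), its derivatives of order $k\le3$ are $O(d^{3-k})$. On real $v$, those of order at most two extend continuously by zero to $N_a$. Hence $w^{3/2}$ is tame. ∎

From now on $m_a$ denotes the Hessian form of $w$ at $v=0$, as a function of $\omega$. At $h=x^\circ$ it agrees with the form in Lemma 7(b).

**Lemma 10.** Let $\omega$ be real, admissible and near $\omega^\circ$, and let $R$ be a non-empty set of pixels. For almost every small $u\in N_R$, there is a polynomial $p$ of degree at most three such that, as $\varepsilon\downarrow0$,

$$
\mathcal K(u+\varepsilon y)=p(\varepsilon y)+\varepsilon^3\sum_{\substack{\text{twins }a,b\\R_a\subseteq R}}\beta_{ab}\,m_a(y)^{3/2}+O(\varepsilon^4),
$$

uniformly for bounded $y\in N_R^\perp$. The coefficients are

$$
\beta_{ab}=\frac1{3\pi}B_{ab}(h+u,\varpi h)\sqrt{k_a(h+u)k_a(h)}.
$$

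*Proof.* Almost every $u\in N_R$ lies outside all the $N_a$ with $R_a\not\subseteq R$. For such $u$, we show by induction that each quantity in (2) is a polynomial in $\varepsilon y$ of degree at most three, plus $\varepsilon^3$ times a combination of the $m_a^{3/2}$, plus $O(\varepsilon^4)$.

A pair that does not appear in the sum has $|\rho|<1$ at $u$, by Lemmas 7 and 9. Its nonlinear step is analytic, and multiplies the non-polynomial term by $\kappa'(\rho)$.

For a pair in the sum, $u\in N_a$. Since the Hessian of $w$ is Lipschitz,

$$
w(u+\varepsilon y)=w(\varepsilon y)=\tfrac12\varepsilon^2m_a(y)+O(\varepsilon^3).
$$

By (1), this step passes on the existing term with the factor $\kappa'(1)=1$. It also adds the term $\varepsilon^3\sqrt{k_a(h+u)k_a(h)}\,m_a(y)^{3/2}/(3\pi)$. The factors that a new term collects on its way to the output are those of (6). ∎

### B.2 Ridges

Fix $R$, and write $N=N_R$ and $r=C|R|-1$. Call $\xi\in N^\perp$ *generic* if it is not orthogonal to any $W\not\subseteq N$ that is an intersection of subspaces $N_{R'}$. The whole space counts as the empty intersection. This excludes finitely many proper subspaces of $N^\perp$.

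Let $\chi$ be real and smooth, with sufficiently small support around $x^\circ$. Define

$$
\hat f(\xi)=\int f(x)\chi(x)e^{-i\xi\cdot x}dx,\qquad
\hat f^\varpi(\xi)=\int f(\varpi x)\chi(x)e^{-i\xi\cdot x}dx.
$$

With $g_h(v)=\mathcal K(v;h,\theta)\chi(h+v)$, and $\hat g_h$ its ordinary Fourier transform, their covariance is

$$
I_\theta(\xi,\xi')=\mathbb E\,\hat f(\xi)\overline{\hat f^\varpi(\xi')}
=\int e^{-i(\xi-\xi')\cdot h}\chi(h)\,\hat g_h(\xi)\,dh.
\tag{9}
$$

The last expression also defines $I_\theta$ for complex $\theta$.

**Proposition 11.** Let $\Xi$ be a compact set of generic frequencies.

(a) For every $k$, uniformly over complex $\theta$ near $\theta^\circ$, $T\ge1$ and $\xi,\xi'\in T\Xi$,

$$
|I_\theta(\xi,\xi')|\lesssim T^{-r-3}(1+|\xi-\xi'|)^{-k}.
$$

(b) For admissible $\theta$ near $\theta^\circ$, uniformly over $\xi\in\Xi$,

$$
T^{r+3}I_\theta(T\xi,T\xi)\longrightarrow\int\!\!\int_N\chi(h)\chi(h+u)\,\Lambda(\xi,u,h,\theta)\,du\,dh.
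$$

Here $\Lambda=0$ unless $R=R_a$ for some twins $a,b$. In that case, with $M_a$ the matrix of $m_a$ on $N^\perp$ and a constant $c_r>0$,

$$
\Lambda=c_r\,\beta_{ab}\,(\det M_a)^{-1/2}\,(\xi^\top M_a^{-1}\xi)^{-(r+3)/2}.
\tag{10}
$$

*Proof.* **Reduction.** We show that $\hat g_h(T\xi)=O(T^{-r-3})$ for $\xi\in\Xi$, using only that $g_h$ is a tame function times a smooth cutoff. By Cauchy's estimates, each $h$-derivative of $g_h$ is a sum of such products. Integration by parts in (9) then gives (a).

Let $e=\xi/|\xi|^2$ and $H=\partial_e^3g_h$. The function $g_h$ is $C^2$, with bounded third derivatives outside finitely many proper subspaces. So $H$ is bounded, and $\hat H(T\xi)=(iT)^3\hat g_h(T\xi)$.

Write $v=u+y/T$, with $u\in N$ and $y\in N^\perp$. Take a smooth $\psi_0(y)$ that equals 1 on $|y|\le1$ and 0 on $|y|\ge2$. For $k\ge1$, put $\psi_k(y)=\psi_0(2^{-k}y)-\psi_0(2^{1-k}y)$. It suffices to prove

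$$
\Big|\int H(v)\psi_k(y)e^{-iT\xi\cdot v}dv\Big|\lesssim2^{-k}T^{-r}.
\tag{11}
$$

**Bounding each shell.** For $k=0$, (11) follows from the volume of the support. For $k\ge1$, put $d=2^k/T$. On the support we have $\operatorname{dist}(v,N)\asymp d\lesssim1$.

Fix a small $\delta>0$. Using smooth cutoffs of $d_a(v)/(\delta d)$, split the shell into finitely many pieces, indexed by sets $\mathcal A$ of units. On the piece $\mathcal A$,

$$
d_a(v)\le2\delta d\ \text{ for }a\in\mathcal A,\qquad d_a(v)\ge\delta d\ \text{ for }a\notin\mathcal A.
$$

The derivatives of order $j$ of all cutoffs are $O(d^{-j})$.

Let $W=\bigcap_{a\in\mathcal A}N_a$. By equivalence of norms, $\operatorname{dist}(v,W)=O(\delta d)$ on the piece. If $\delta$ is small and the piece is non-empty, it follows that $W\not\subseteq N$. Genericity gives a unit vector $e'\in W$ with $|\xi\cdot e'|\gtrsim1$.

For almost every $v$ in the piece, $v+\zeta e'\in\mathcal D_c$ for all complex $|\zeta|\le c'd$, where $c'$ is a small constant. Indeed, the distances for $a\in\mathcal A$ do not change, and the others start at $\delta d$ or more. Lemma 9 and Cauchy's estimates give $|\partial_{e'}^jH|\lesssim d^{-j}$.

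Now integrate by parts $r+1$ times along $e'$. The piece has volume $O(d^r)$, so it contributes $O(d^r(Td)^{-r-1})=O(2^{-k}T^{-r})$. This proves (11).

**The limit.** By Lemma 10, for almost every $u$, the function $y\mapsto H(u+y/T)$ converges as a distribution to

$$
\text{constant}+\chi(h+u)\sum_{a,b}\beta_{ab}\,\partial_e^3\big(m_a^{3/2}\big).
$$

The coefficients $\beta_{ab}$ are bounded in $u$. So is the constant, because $H$ is bounded. Dominated convergence lets us integrate over $u$, and we call the resulting distribution $H_\infty$. By (11),

$$
\lim_{T\to\infty}T^r\hat H(T\xi)=\lim_{k\to\infty}\big\langle H_\infty,\ \psi_0(2^{-k}y)e^{-i\xi\cdot y}\big\rangle.
$$

The right side equals $\hat H_\infty(\xi)$ whenever $\hat H_\infty$ is smooth near $\xi$.

The transform of the constant is supported at zero. If $R_a\subsetneq R$, the transform of $m_a^{3/2}$ is supported on $N_a^\perp$, which does not contain a generic $\xi$. If $R_a=R$, we use the classical formula (Gel'fand and Shilov, 1964) that, away from the origin of $\mathbb R^r$, the transform of $|y|^3$ is

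$$
c_r|\xi|^{-r-3},\qquad c_r=2^{r+3}\pi^{r/2}\,\frac{\Gamma((r+3)/2)}{\Gamma(-3/2)}>0.
$$

A linear change of variables gives (10), and dominated convergence in $h$ gives the limit in (b). The same argument applies along any convergent sequence of frequencies in $\Xi$, which proves uniformity. ∎

## C Proofs of the Main Results

### C.1 Signatures

A *probe* is a triple $(R,\varpi,\xi_0)$, with $\xi_0\in N_R^\perp$ generic. It is *available* for an architecture in two cases: $\varpi$ is the identity, or $R$ is a top receptive field and $\varpi$ shifts it to another one. Its *signature* is $\Lambda(\theta)=\Lambda(\xi_0,0,x^\circ,\theta)$. This is analytic near every admissible $\theta$ of that architecture.

**Lemma 12.**

(a) Any two distinct admissible networks have different signatures for some probe available for both.

(b) At every admissible $\theta$, some finite list of signatures, from probes on receptive fields of $\theta$, has an injective derivative.

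*Proof.* (a) Take $\varpi$ to be the identity. By Lemma 7, the signature is non-zero exactly when $R$ is a receptive field. This determines the architecture.

For $R=R_a$, the function $\xi_0\mapsto\Lambda^{-2/(r+3)}$ is a positive multiple of $\xi_0^\top M_a^{-1}\xi_0$. It determines $m_a$ up to a scalar. Once the lower layers are known, Lemma 8 determines $\Sigma^{(\ell)}$ up to a scalar, which the trace fixes. This recovers all hidden layers by induction.

For top units $a=(L,q)$ and $b=(L,q')$, we have $B_{ab}=\Sigma^{(L+1)}_{qq'}$. The other factors in (10) are positive and now known, so the readout is determined.

(b) Suppose that all these signatures have zero derivative in a direction $\dot\theta$. By the same formula, $\dot m_a$ is a multiple of $m_a$. If the lower layers have zero derivative, Lemma 8 shows that $\dot\Sigma^{(\ell)}$ is a multiple of $\Sigma^{(\ell)}$. Its trace is zero, so it vanishes. The top signatures then give $\dot\Sigma^{(L+1)}=0$. The gradients of the signatures thus span the parameter space, and finitely many suffice. ∎

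### C.2 Estimating a Signature

Fix a probe and a small $\varepsilon>0$. Choose a non-zero $\chi\ge0$ supported within $\varepsilon$ of $x^\circ$, scaled so that $\int\!\int_N\chi(h)\chi(h+u)\,du\,dh=1$. Identify $N^\perp$ isometrically with $\mathbb R^r$, and let $\Xi_T$ be the set of integer points within $\varepsilon T$ of $T\xi_0$. Then $|\Xi_T|\asymp T^r$. Define

$$
Q_T=\frac{T^{r+3}}{|\Xi_T|}\sum_{\xi\in\Xi_T}\operatorname{Re}\,\hat f(\xi)\overline{\hat f^\varpi(\xi)},\qquad \mu_T(\theta)=\mathbb E_\theta Q_T.
$$

**Lemma 13.** Suppose that the probe is available at $\theta^\circ$. There is a neighbourhood $\mathcal V$ of $\theta^\circ$ with the following properties. In (b) and (c), $\varepsilon$ is small and fixed, and the bounds are uniform over admissible $\theta\in\mathcal V$ and $\sigma\le\sigma_+$.

(a) $\lim_{\varepsilon\to0}\limsup_{T\to\infty}\|\mu_T-\Lambda\|_{C^1(\mathcal V)}=0$.

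(b) $\mathbb P_\theta(|Q_T-\mu_T(\theta)|>t)\le2\exp(-cT^rt^2)$ for $0<t\le1$ and large $T$.

(c) Put $T=n^{1/(r+3)}$. There is a statistic $\hat Q_n$ of the $n$ observations, not depending on $(\theta,\sigma)$, such that for every $A$ there is an $A'$ with

$$
\mathbb P_{\theta,\sigma}\big(|\hat Q_n-\mu_T(\theta)|>A'T^{-r/2}\log^2n\big)\le n^{-A}\quad\text{for large }n.
$$

*Proof.* (a) Taking the real part amounts to averaging over $\pm\xi$. So $\mu_T$ extends holomorphically to a fixed complex ball around $\theta^\circ$, where it is bounded uniformly in $T$ by Proposition 11(a). At admissible points, Proposition 11(b) shows that it converges to an average of $\Lambda(\xi,u,h,\theta)$, over points within $O(\varepsilon)$ of $(\xi_0,0,x^\circ)$.

This integrand is jointly continuous, and holomorphic in $\theta$. For the factors $\kappa'(1-w)$ in $B_{ab}$, this follows from (1) and Lemma 9. Vitali's theorem therefore gives locally uniform convergence on the complex ball. As $\varepsilon\to0$, the average converges locally uniformly to the signature. Cauchy's estimates give convergence of the derivatives.

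(b) By Proposition 11(a) with $k=r+1$, the covariance matrix of $(T^{(r+3)/2}\hat f(\xi))_{\xi\in\Xi_T}$ has bounded absolute row sums, and hence bounded operator norm. The same holds for $\hat f^\varpi$: apply the proposition with base image $\varpi x^\circ$, pixel set $\varpi R$ and the identity shift. So $|\Xi_T|Q_T$ is a quadratic form, of bounded operator norm, in $O(T^r)$ independent standard Gaussians. Bernstein's inequality gives (b).

(c) Let $\nu$ be the input density in the coordinates $x$. Define

$$
\varphi_\xi(x)=\frac{\chi(x)e^{-i\xi\cdot x}}{\nu(x)},\qquad
\varphi^\varpi_\xi(x)=\frac{\chi(\varpi^{-1}x)e^{-i\xi\cdot\varpi^{-1}x}}{\nu(x)},
$$

extended by zero. Let $F_1(\xi)$ be the average of $y_i\varphi_\xi(X_i)$ over the first half of the sample. Let $F_2(\xi)$ be the average of $y_i\varphi^\varpi_\xi(X_i)$ over the second half. Given $f$, these are independent, with means $\hat f$ and $\hat f^\varpi$. Define $\hat Q_n$ by substituting them into $Q_T$. Then

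$$
\hat Q_n-Q_T=\frac n{|\Xi_T|}\operatorname{Re}\big[\langle F_1-\hat f,F_2\rangle+\langle\hat f,F_2-\hat f^\varpi\rangle\big].
\tag{12}
$$

Each bound below fails with probability at most $n^{-A-1}$, if its constant is large enough.

The features are Lipschitz, so Gaussian concentration gives $\sup|f|\lesssim\sqrt{\log n}$ on the input support. Given such an $f$, the $y_i$ are sub-Gaussian at this scale. The functions $\varphi_\xi$ are bounded, and the Fourier coefficients have variance $O(1/n)$. A union bound over $\xi$ gives

$$
\|F_2\|+\|\hat f\|\lesssim\sqrt{|\Xi_T|/n}\,\log n.
$$

For a coefficient vector $\gamma$, the function $\sum_\xi\gamma_\xi\varphi_\xi$ is bounded by $O(|\Xi_T|^{1/2}\|\gamma\|)$. Its second moment is $O(\|\gamma\|^2)$, because $\nu$ is bounded below and the transform of $\chi^2$ decays rapidly. The same holds for $\varphi^\varpi$.

Condition on $f$ and the other half of the sample. Since $|\Xi_T|\log n=o(n)$, Bernstein's inequality bounds each inner product in (12) by $O(\|\gamma\|\,n^{-1/2}\log n)$, with $\gamma=F_2$ or $\gamma=\hat f$. Hence $|\hat Q_n-Q_T|\lesssim|\Xi_T|^{-1/2}\log^2n$. Part (b) completes the proof. ∎

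The density $\nu$ is used only to construct these tests. The estimator in Theorem 3 does not need to know it.

### C.3 Proof of Theorem 2

Choose a probe that separates $\theta$ and $\theta'$, by Lemma 12(a). Take $\varepsilon$ small. By Lemma 13(a), Lemma 13(b) and the Borel–Cantelli lemma, the sequence $(Q_T)_{T\in\mathbb N}$ almost surely stays, eventually, in a small interval around the signature of the generating network. The two intervals are disjoint, and $Q_T$ depends only on $f|_U$. ∎

### C.4 Proof of Theorem 3

Let $r=C|P^{(1)}|-1$ and $\delta_n=n^{-r/(2r+6)}\log^2n$.

**Tests.** Take the probes of Lemma 12(b) at $\theta_0$. By Lemma 13(a), for small $\varepsilon$ and large $n$, every $\theta$ in a fixed neighbourhood of $\theta_0$ satisfies

$$
|\mu_T(\theta)-\mu_T(\theta_0)|\ge c|\theta-\theta_0|
$$

for at least one of them. Every receptive field is at least as large as a first-layer patch. So the errors in Lemma 13(c) are $O(\delta_n)$ for all these probes.

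Each network of $\Theta$ outside this neighbourhood is separated from $\theta_0$ by a probe. The two means then differ by a fixed amount on a neighbourhood of that network, while the estimation error tends to zero. By compactness, finitely many such probes suffice.

Call $\theta$ *far* if it has the wrong architecture, or if $|\theta-\theta_0|\ge A''\delta_n$. For any $A$, we can choose $A''$ so that the following holds for large $n$. For every far $\theta$ and every $\sigma$, there is an event $E$ with

$$
\mathbb P_{\theta_0,\sigma_0}(E^c)\le n^{-A},\qquad\mathbb P_{\theta,\sigma}(E)\le n^{-A}.
$$

**Likelihood ratios.** Let $\mathcal L_n$ be the log marginal likelihood. The inputs have the same law under all parameters, so a change of measure on $E$ gives

$$
\mathbb P_{\theta_0,\sigma_0}\big(\mathcal L_n(\theta,\sigma)\ge\mathcal L_n(\theta_0,\sigma_0)-1\big)\le(1+e)\,n^{-A}.
\tag{13}
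$$

**A net.** The kernel is $\frac12$-Hölder in $\theta$, and the covariance matrix is at least $\sigma_-^2I$. Moving the parameters by $t\le1$ therefore changes $\mathcal L_n$ by $O(n(n+|y|^2)\sqrt t)$. Almost surely, $|y|^2\le n^2$ for large $n$. Rounding to an $n^{-8}$-net of the parameter set then changes $\mathcal L_n$ by less than 1.

Such a net has at most $n^{A_0}$ points, for some $A_0$. Apply (13) to its far points with $A=A_0+2$. By a union bound and the Borel–Cantelli lemma, almost surely, the net point nearest to any maximiser is eventually not far. ∎

### C.5 Proof of Proposition 4

The first-layer pre-activations lie in a space of dimension $r+1$. Cover its unit sphere with $O(t^{-r})$ caps of radius $t$. If the direction of $Z$ lies in the cap centred at $Z_0$, replace $\phi(Z)$ by $\phi'(Z_0)Z$. The squared error is

$$
2\,\mathbb E[Z^2\mathbf 1\{ZZ_0<0\}]=O(t^3\|Z\|^2).
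$$

The replaced output features span a space of dimension $O(t^{-r})$. So, apart from the largest $O(t^{-r})$, the eigenvalues $\mu_i$ of the kernel matrix sum to $O(nt^3)$. With $a_i=\mu_i/(\mu_i+\sigma^2)$, the divergence is

$$
\tfrac12\sum_i\big(\delta a_i-\log(1+\delta a_i)\big)\le\tfrac{\delta^2}4\sum_ia_i^2\lesssim\delta^2(t^{-r}+nt^3).
$$

Take $t=n^{-1/(r+3)}$. If $\delta$ is a small multiple of $n^{-r/(2r+6)}$, Pinsker's inequality shows that no test reliably distinguishes the two networks. ∎

### C.6 Proof of Corollary 5

With padding, the sums in (2) and (4) omit positions outside the image, and receptive fields are truncated. We use only the identity and the cyclic shift by one pixel along the first axis. Three points need checking.

First, distinct units of a layer still have distinct receptive fields, since these are shorter than the image. Also, (5) holds whenever $\varpi R_a=R_b$. Along the other axes, the two units have the same position. Along the first axis, either the untruncated side is 1, or the two intervals have equal length and are offset by one pixel. In the latter case, if one were truncated then both would be, at opposite borders. The three-pixel margin excludes this. So no padding along the first axis enters either unit.

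Second, two first-layer pre-activations can be parallel only if they use the same filter positions, and each uses at least two. The proofs of Lemma 7 and Appendix B therefore apply. If several units share the receptive field $R$, then (10) is summed over them.

Third, we use only sets $R$ that avoid the border. Such a set is the receptive field of at most one unit. That unit involves no padding, so Lemma 8 applies to it. The margin provides such a unit in every layer, and two adjacent ones in the top layer.

The proof of Lemma 12 now recovers the architecture, the hidden covariances, and the entries of (3) at distances 0 and 1. These two entries determine $(\alpha,\lambda)$ through a map with injective derivative. Sections C.2 to C.4 then apply unchanged. ∎
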